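# The memory needed for decentralized sequential active hypothesis testing over a MAC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two transmitters send messages from fixed sets of sizes $M^1,M^2$ over $n$ uses of a discrete memoryless multiple access channel (DM-MAC) with noiseless feedback. Anastasopoulos and Pradhan showed that optimal encoders need to remember only the posterior on the message pair, which has $M^1M^2-1$ free coordinates. We show that, in the worst case, not one coordinate can be saved, even if only the error exponent matters. For all $M^1,M^2\ge2$ we construct a channel and a constant $\delta>0$, both depending on these sizes, such that the exponent is strictly suboptimal whenever either transmitter has at most $\delta n^{M^1M^2-1}$ memory states. The order is tight: on every channel, $O(n^{M^1M^2-1})$ states come within any prescribed positive amount of the optimal exponent.

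The cost comes from decentralization. The better exponent in our example is attained without knowing $n$. With a single transmitter and positive transition probabilities, any exponent attainable without knowing $n$ can be approached with $O(n)$ states, for every fixed number of messages.

## I. Introduction

In active hypothesis testing, a decision maker uses the outcomes of past experiments to choose the next one. The subject goes back to Chernoff [1]. Bounds for a random number of samples appear in [2], and for a fixed number in [3]. Coding with noiseless feedback is the case in which an experiment assigns a channel input to each message. Its fixed-length error exponents were studied by Berlekamp [4], and recently by Zong [5] for general point-to-point channels.

Anastasopoulos and Pradhan [6] treated the MAC with feedback as a problem of decentralized sequential active hypothesis testing (DSAHT). They proved that each encoder may replace the feedback history by the receiver's posterior on the message pair. Vasal [7] later used the same state for the capacity problem. These results leave open whether something smaller would do, such as two marginal beliefs, a few leading candidates, or a summary that each transmitter adapts to its own message. The classical theory of testing with finite memory [8] constrains the final decision maker. We know of no earlier lower bound on the memory of the encoders in the DSAHT problem.

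The closest results come from other fields. For Blackwell's games with vector payoffs [9], Lehrer and Solan [10] showed that a closed set is approachable with bounded memory exactly when it contains a convex approachable set. Wang [11] proved that, for fixed $k$, deterministic approximate counting of $k$ symbols needs $\Omega(n^{k-1})$ states. Our last counting step adapts his potential method. His theorem does not apply directly, because an encoder is never asked to report a count and it influences the increments that it has to track.

The first part of the paper gives upper bounds. With $N=M^1M^2$, a rounded posterior with $O(n^{N-1})$ values is nearly optimal. For a single transmitter with positive transition probabilities and an unknown horizon, one counter is enough.

The second part contains the main result, Theorem 3. For each pair $M^1,M^2\ge2$ there is a DM-MAC on which *each* transmitter needs $\Omega(n^{N-1})$ states to attain the optimal exponent. This holds even if its memory depends on its message, it has a free clock and free randomness, and the other transmitter has unlimited memory.

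We write $z_{1:t}=(z_1,\dots,z_t)$ and use natural logarithms. Distributions on a finite set are viewed as vectors. The all-ones vector is $\mathbf 1$, the unit vector at $w$ is $\mathbf 1_w$, and $\|\cdot\|$ is the Euclidean norm. Inequalities between vectors are coordinatewise.

## II. Channel Model

The channel $Q(z|x^1,x^2)$ has finite alphabets $\mathcal X^1,\mathcal X^2,\mathcal Z$. The messages $W^i$ are independent and uniform on $\mathcal W^i=\{0,\dots,M^i-1\}$. Put $\mathcal W=\mathcal W^1\times\mathcal W^2$ and $N=|\mathcal W|$. The message sizes stay fixed as $n$ grows.

Transmitter $i$ sends a function of $W^i$ and $Z_{1:t-1}$ at time $t$. As in [6], we say that the history selects an *action* $e_t=(e^1_t,e^2_t)$, where $e^i_t:\mathcal W^i\to\mathcal X^i$. The likelihoods are $P_w(z_{1:t})=\prod_{k\le t}Q(z_k|e_k(w))$. The decoder sees all outputs, and maximum likelihood (ML) decoding has error probability
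$$
Pe_n=\frac1N\sum_{z_{1:n}}\psi\big(P(z_{1:n})\big),\qquad \psi(p)=\min_v\sum_{w\ne v}p_w. \tag{1}
$$
Let $Pe_n^*$ be its minimum over all schemes of length $n$.

Transmitter $i$ *uses $m$ states* if it has the form
$$
X^i_t=f_t(W^i,S_{t-1}),\qquad S_t=T_t(W^i,S_{t-1},Z_t)\in\{1,\dots,m\},
$$
with $S_0$ fixed. The maps $f_t,T_t$ are arbitrary and may depend on $n$. Randomization is discussed after Theorem 3.

A scheme is *horizon-free* if one infinite sequence of encoding functions serves for all $n$. Its *exponent* is $\liminf_n-\frac1n\log Pe_n$.

## III. Finite-memory encoders for DSAHT on the MAC

Fix $\eta>0$. Round each nonzero entry of $Q$ down to a power of $e^{-\eta}$, obtaining $\tilde Q\le Q\le e^\eta\tilde Q$. The function $\psi$ is monotone and positively homogeneous. Hence replacing $Q$ by $\tilde Q$ multiplies (1) by a factor in $[e^{-\eta n},1]$, for every scheme.

The rounded objective is minimized by the unnormalized form of the dynamic program in [6]:
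$$
V_n=\psi,\qquad V_{t-1}(p)=\min_e\sum_zV_t\big((p_w\tilde Q(z|e(w)))_w\big).
$$
Each $V_t$ is homogeneous, so it suffices to store the rounded likelihood vector divided by its largest entry. One entry then equals $1$, and each of the others takes $O(n)$ values. This gives the following bound.

**Theorem 1.** *For every DM-MAC, all message sizes and every $\eta>0$, there are schemes with $Pe_n\le e^{\eta n}Pe_n^*$ in which both transmitters use $O(n^{N-1})$ states. The implied constant depends on $Q,N,\eta$.*

*Proof.* Use the minimizing actions of the rounded program. ∎

### A. The case of a single transmitter

Here and in Section IV we use Blackwell's argument in the following form.

**Fact 1** (after [9]). *Let $A\ni0$ be closed, $y_0=0$, $\alpha\ge0$ and $\|y_{t+1}-y_t\|\le C$. Suppose each $y_t$ has a nearest point $\bar y_t\in A$ with $\langle\bar y_t-y_t,y_{t+1}-y_t\rangle\ge-\alpha\|\bar y_t-y_t\|$. Then $\operatorname{dist}(y_t,A)\le\alpha t+C\sqrt t$.*

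Indeed, the distances satisfy $d_{t+1}^2\le d_t^2+2\alpha d_t+C^2$, and the bound follows by induction.

A single transmitter that knows $W$ may use any map from $\mathcal W$ to the inputs. In particular, it may give one input to a candidate message and a second input to all the others.

**Theorem 2.** *Consider one transmitter, $N\ge2$ messages and a channel with positive transition probabilities. Suppose a horizon-free scheme has exponent $E$. For every $\eta>0$ there is a horizon-free scheme with exponent at least $E-\eta$ that uses $O(n)$ states during its first $n$ steps.*

*Proof.* We may assume $E>0$. Fix $0<B<B'<E$. For a distribution $s$ on $\mathcal W$, define
$$
H(s)=\max_e\Big(-\log\sum_z\prod_wQ(z|e(w))^{s_w}\Big).
$$
Let $\Sigma^w_t(s)$ be the sum of $\prod_vP_v(z_{1:t})^{s_v}$ over the histories on which the given scheme has ML decision $w$. Put $\Gamma_w(s)=\liminf_t-\frac1t\log\Sigma_t^w(s)$. This function is concave by Hölder's inequality, and Lipschitz because $Q$ is positive. By (1), $\Gamma_w(s)\ge B'$ if $s_w=0$, while $\Gamma_w(\mathbf 1_w)=0$.

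If one more output can change the ML decision, then every likelihood is at most $\psi(P)/\min Q$. Therefore
$$
\Sigma^w_{t+1}(s)\ge e^{-H(s)}\Sigma^w_t(s)-O(e^{-B't}).
$$
Suppose $H(s)\le B$ and $\Gamma_w(s)>B$. Then $e^{Bt}\Sigma_t^w(s)\to0$, and this sequence falls by at most $O(e^{-(B'-B)t})$ at step $t$. Summing the tail gives $\Gamma_w(s)\ge B'$. Thus $\Gamma_w$ takes no value in $(B,B')$ where $H\le B$.

The function $h(\alpha)=H(\alpha\mathbf 1_w+(1-\alpha)\mathbf 1_v)$ is the same for all $v\ne w$. Along this edge, $\Gamma_w$ moves continuously from at least $B'$ to $0$. So there is a least $a\in(0,1)$ with $h(a)=B$, and $\Gamma_w\ge B'$ at the point $\alpha=a$. Concavity gives $\Gamma_w(s)\ge B'$ whenever $s_w\le a$. Since $\sum_w\Sigma_t^w(s)\ge e^{-tH(s)}$, we obtain
$$
H(s)\ge B\quad\text{whenever }\max_ws_w\le a. \tag{2}
$$

At each step, the new scheme chooses some $s$ and an action attaining $H(s)$. Let $R$ be the output distribution proportional to $\prod_wQ(z|e(w))^{s_w}$, and set
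$$
\lambda_w=\log\frac{R(z)}{Q(z|e(w))}-B.
$$
These increments are bounded, and $\langle s,\lambda\rangle=H(s)-B$ for every output. If $y$ is their running sum, then $P_w(z_{1:t})=R(z_{1:t})e^{-Bt-y_w}$, where $R(z_{1:t})$ is the product of the successive output probabilities under $R$.

Let $u^w=a\mathbf 1-\mathbf 1_w$, and let $A$ be the convex cone generated by all $u^w$ and $\mathbf 1_w$. The scheme repeats two phases, in the manner of Yamamoto and Itoh [12].

1. For $L$ steps, steer the sum of this phase's increments toward $A$. The direction to the nearest point of $A$ is a multiple of some $s$ with $\max s\le a$, and we use that $s$. By (2) and Fact 1, the sum ends up at least $\sum_wk_wu^w-O(\sqrt L)\mathbf 1$. The counters $k_w$ are nonnegative integers determined by the $L$ outputs.
2. Take each $w$ in turn. While $k_w>0$, use the two inputs attaining $h(a)$, the first for $w$ and the second for every $v\ne w$. Then $\lambda\ge(\lambda_v/a)u^w$. Add $\lambda_v/a$, rounded to a multiple of $1/L$, to $k_w$, and replace a negative result by zero.

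Rounding costs $O(1/L)$ per step, and the replacements cost $O(1)$ per round. All counters except the active one are bounded in terms of $L$. Hence all but one coordinate of $y$ are at least $-O(t/\sqrt L)-O_L(1)$. By (1), the exponent is at least $B-O(L^{-1/2})$. Only the active counter has unbounded range, and it takes $O(n)$ values. ∎

## IV. A MAC that requires the entire posterior

Two transmitters cannot merge all wrong messages into one, since they can only merge rows and columns of $\mathcal W$. We build a game in which such merges are costly and the encoders are forced to follow a strictly curved surface. We then show that this takes $N-1$ counters, and finally turn the game into a channel. Throughout, $M^1,M^2\ge2$.

### A. A game with vector payoffs

Write $0=(0,0)$, $w^*=(1,1)$, $w'=(0,1)$ and $a=6/(5N)$. Let $\bar s$ be the uniform distribution. A *relabeling* is a map $\mu=\mu^1\times\mu^2$, where $\mu^i:\mathcal W^i\to\mathcal W^i$ need not be injective. The image of a distribution $s$ is denoted by $\mu s$. We say that $\mu$ *isolates* $0$ if $\mu^{-1}(0)=\{0\}$.

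Choose a distribution $s^\circ$ with $s^\circ_0=s^\circ_{w^*}=a$ and all other entries in $(a/2,a)$. This is possible because their average lies in $[0.8/N,1/N)$. Under $s^\circ$, put
$$
p_i=\mathbb P(W^2=0\mid W^1=i),\qquad q_j=\mathbb P(W^1=0\mid W^2=j)\qquad(i,j\ne0).
$$
After a generic perturbation of those other entries, the $p_i$ are distinct and the $q_j$ are distinct. Define the sum of two Brier scores [13],
$$
\ell_{(i,j)}=1_{\{i\ne0\}}(1_{\{j=0\}}-p_i)^2+1_{\{j\ne0\}}(1_{\{i=0\}}-q_j)^2\in[0,2].
$$
If $\mu\ne\mathrm{id}$ isolates $0$, then
$$
\langle\ell,\mu s^\circ-s^\circ\rangle=\sum_{i\ne0}\mathbb P(W^1=i)(p_{\mu^1(i)}-p_i)^2+\sum_{j\ne0}\mathbb P(W^2=j)(q_{\mu^2(j)}-q_j)^2>0.
$$
We can therefore fix $\kappa>0$ and an open ball $\mathcal U$ of distributions around $s^\circ$ in which:

- every entry exceeds $a/2+\kappa$;
- every entry other than $s_0,s_{w^*}$ is below $a-\kappa$;
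- $\langle\ell,\mu s-s\rangle\ge2\kappa$ for every $\mu\ne\mathrm{id}$ that isolates $0$.

Let $\epsilon>0$ be sufficiently small in terms of these choices, and define
$$
\Phi(s)=a-s_0+\epsilon\langle\ell,s\rangle-\epsilon^2\|s\|^2,\qquad\text{so that}\quad|\Phi(s)-(a-s_0)|\le2\epsilon. \tag{3}
$$
The compact set of *modes* is
$$
G=\{s:\Phi(s)=0\}\cup G',\qquad G'=\{s:\Phi(\mu s)\ge0\text{ for all bijective relabelings }\mu\}.
$$
On $G$ we have $\Phi\ge0$ and $\max s\le1-a+2\epsilon$. On $G'$ we have $\max s\le a+2\epsilon$.

Put $s(\alpha,\beta)=s^\circ+\alpha(\mathbf 1_0-\mathbf 1_{w'})+\beta(\mathbf 1_{w^*}-\mathbf 1_{w'})$. On this plane,
$$
\partial_\alpha\Phi=-1+O(\epsilon),\qquad\partial_\beta\Phi=O(\epsilon). \tag{4}
$$
By (3) there is a point $s^*=s(\alpha^*,3\epsilon)$ with $|\alpha^*|\le2\epsilon$ and $\Phi(s^*)=0$. The vector
$$
u=(a+\epsilon^2\|s^*\|^2)\mathbf 1-\mathbf 1_0+\epsilon\ell-2\epsilon^2s^*
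$$
has entries in $[-1,1]$ and $u_0<0$. For every distribution $s$,
$$
\langle s,u\rangle=\Phi(s)+\epsilon^2\|s-s^*\|^2. \tag{5}
$$

**Lemma 1.**

*(a) Let $s\in\mathcal U\setminus G'$ satisfy $\Phi(s)>-\kappa\epsilon$ and $|s_{w^*}-a|>2\epsilon$. Then $\mu s\notin G$ for all $\mu\ne\mathrm{id}$.*

*(b) We have $\langle\mu s^*,u\rangle\ne0$ for all $\mu\ne\mathrm{id}$, and $\langle\mu\bar s,u\rangle\ne0$ for all $\mu$.*

*Proof.* (a) If $\mu$ isolates $0$, then $\Phi(\mu s)\ge\Phi(s)+2\kappa\epsilon-\epsilon^2>0$. Otherwise $(\mu s)_0$ is zero, a single entry other than $s_0$, or a sum of at least two entries. It then differs from $a$ by more than $2\epsilon$, so $\Phi(\mu s)\ne0$. Also $\mu s\notin G'$, because bijections preserve $G'$ and any other $\mu$ creates an entry above $a+2\kappa$.

(b) If $\mu\ne\mathrm{id}$ isolates $0$, then $\langle\mu s^*,u\rangle\ge\Phi(\mu s^*)>0$. In all remaining cases, the entry at $0$ differs from $a$ by at least $3\epsilon$. Then $|\Phi|\ge\epsilon>2\epsilon^2$, and (5) is nonzero. ∎

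In the game, an input of transmitter $i$ is a mode in $G$ together with a label in $\mathcal W^i$. An action $e$ thus consists of a mode for each message of each transmitter, and a relabeling $\mu$. After seeing the action, an adversary chooses an output from
$$
\Xi=\{0,u\}\cup\{\mathbf 1_w,\,-\mathbf 1_w,\,u-\mathbf 1_w:w\in\mathcal W\}\subset\mathbb R^{\mathcal W}.
$$
The pair $w$ receives the increment
$$
\lambda_w(e,\xi)=\begin{cases}\xi_{\mu(w)}-\langle g,\xi\rangle,&\text{if $w^1$ and $w^2$ have the same mode }g,\\-1,&\text{otherwise.}\end{cases} \tag{6}
$$
Note that $|\lambda_w|\le3$ and $\lambda(e,0)\le0$. The increments will later be shifted negative log-likelihoods, so the adversary wants two of their running sums to become very negative.

An action is *matched* if all its modes equal one $g$. In that case
$$
\langle s,\lambda(e,\xi)\rangle=\langle\mu s-g,\xi\rangle. \tag{7}
$$
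It is *regular* if it is matched and $\mu=\mathrm{id}$.

A distribution $s$ is *vulnerable* if, for some $c>0$, every action admits an output with $\langle s,\lambda\rangle\le-c$. Since the increments are bounded, one $c$ serves for any compact set of vulnerable distributions.

**Lemma 2.**

*(a) If $s$ has full support and $\mu s\notin G$ for all $\mu$, then $s$ is vulnerable.*

*(b) If $\max s>1-a+2\epsilon$, then $s$ is vulnerable.*

*(c) For $2\le r\le N$ there are positive weights $\theta_1,\dots,\theta_r$ with sum one, and $c_0>0$, with the following property. Let $s^1=s^*$ and $s^2,\dots,s^r\in\{s^*,\bar s\}$. Let $e_1,\dots,e_r$ be actions whose matched members share one mode. Unless every $s^k$ equals $s^*$ and every $e_k$ is regular, some output satisfies*
$$
\sum_k\theta_k\langle s^k,\lambda(e_k,\xi)\rangle\le-c_0.
$$

*Proof.* (a) Against an unmatched action, use $\xi=0$. Against a matched action, use (7) with a suitable $\xi=\pm\mathbf 1_w$. The finitely many points $\mu s$ have positive distance from $G$.

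(b) If some pair in the support of $s$ has unequal modes, use $\xi=0$. Otherwise let $s_v=\max s$ and use $\xi=-\mathbf 1_{\mu(v)}$. Then $\langle s,\lambda\rangle\le-s_v+1-a+2\epsilon<0$.

(c) If some action is unmatched, use $\xi=0$. Otherwise put $\tilde s^k=\mu_ks^k$ and $\tilde s=\sum_k\theta_k\tilde s^k$. There are finitely many cases, so as in (a) it suffices to show that $\tilde s\notin G$.

Take $\theta_k$ proportional to $\tau^k$, with $\tau$ small. If $\mu_1\ne\mathrm{id}$, then $\tilde s$ is close to $\mu_1s^*$, which lies outside $G$ by Lemma 1(a). Otherwise let $k\ge2$ be the first index with $(s^k,\mu_k)\ne(s^*,\mathrm{id})$. By (5) and Lemma 1(b),
$$
\Phi(\tilde s)=\tau^{k-1}\langle\tilde s^k,u\rangle+O(\tau^k)\ne0.
$$
Moreover $\tilde s\notin G'$, since it is close to $s^*\notin G'$. ∎

### B. Positions induced by finite-memory strategies

The next lemma is the core of the lower bound. Its proof occupies this subsection.

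**Lemma 3.** *There is $\delta\in(0,1)$ such that the following holds for all large $n$. If one transmitter uses at most $\delta n^{N-1}$ states in the game of length $n$, then on some history of length at most $n$, two coordinates of $\sum\lambda$ are below $-\delta n$.*

Suppose the lemma is false. For each $j\ge2$, take a counterexample with $\delta=1/j$ and $n\ge j$, and set $\Delta=\max\{\sqrt n,\,nj^{-1/N}\}$. If $m$ is the number of states, then along this sequence of strategies
$$
\Delta\to\infty,\qquad\Delta=o(n),\qquad m=o(\Delta^{N-1}).
$$

The *position* of a history is $y=\Delta\mathbf 1+\sum\lambda$. No position has two negative coordinates. A history is *led by* $w$ if $y_v\ge0$ for all $v\ne w$. Every history is led by some pair, and it is led by $w$ if $y_w<0$.

A *short history* is a choice of one history of length $O(\Delta)$ for each strategy in some subsequence. An estimate with error $o(\Delta)$ that holds for all short histories is uniform over lengths at most $L\Delta$, for each fixed $L$. Define
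$$
K_w=\{s:\langle s,y\rangle\ge-o(\Delta)\text{ for all short histories led by }w\}.
$$
This set of distributions is closed and convex, and it contains $\{s:s_w=0\}$. We first locate its boundary, in the spirit of necessary conditions for approachability [14]. This step does not use the memory bound.

**Lemma 4.** *We have $\bar s\in K_w$ for all $w$, and $s^*\in K_0$. For all small $\gamma>0$, the normalization of $s^*-\gamma\mathbf 1_0$ is vulnerable and lies in $K_0$, while the normalization of $s^*+\gamma\mathbf 1_0$ lies outside $K_0$.*

*Proof.* We begin with three observations.

*(i) No vulnerable $s$ lies in every $K_w$.* The adversary can force $\langle s,y\rangle\le-\Delta$ in $O(\Delta)$ steps. Along a subsequence, the resulting history is led by a fixed $w$.

*(ii) A convex set of vulnerable distributions that meets $K_w$ is contained in $K_w$.* Let $s,s'$ belong to the set, with $s\notin K_w$. Take a short history led by $w$ with $\langle s,y\rangle\le-c'\Delta$, where $c'>0$. Let $c$ be a vulnerability constant for the segment $[s,s']$.

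At each further step, choose an output that lowers $\langle s,y\rangle$ by at least $c$. Then move $s$ toward $s'$ by $\ell_1$-distance $c/(\Delta+3t)$, where $t$ is the current length, stopping at $s'$. Since $|y_v|\le\Delta+3t$, the inequality $\langle s,y\rangle\le-c'\Delta$ persists. It forces $y_w\le-c'\Delta$, so the next history is again led by $w$. The harmonic sum diverges, so $s'$ is reached in $O(\Delta)$ steps. Hence $s'\notin K_w$.

*(iii) $K_w$ contains $\{s:s_w\le a-3\epsilon\}$.* For $v\ne w$, the segment from $\mathbf 1_v$ to $(a-3\epsilon)\mathbf 1_w+(1-a+3\epsilon)\mathbf 1_v$ is vulnerable by Lemma 2(b). Apply (ii) and convexity. In particular, $\bar s\in K_w$.

Now consider the convex sets
$$
\begin{aligned}
\mathcal U^-&=\{s\in\mathcal U:s_{w^*}>a+2\epsilon,\ \Phi(s)>0\},\\
\mathcal U^+&=\{s\in\mathcal U:s_{w^*}>a+2\epsilon,\ \Phi(s)>-\kappa\epsilon,\ \langle s,u\rangle<0\}.
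\end{aligned}
$$
They miss $G$, so they are vulnerable by Lemmas 1(a) and 2(a). By (5) and $u_0<0$, the normalization of $s^*\pm\gamma\mathbf 1_0$ lies in $\mathcal U^\pm$. The point $s(-3\epsilon,3\epsilon)$ lies in $\mathcal U^-\cap K_0$. Thus $\mathcal U^-\subset K_0$, and $s^*\in K_0$ by closedness.

By (ii), it remains to find one point of $\mathcal U^+$ outside $K_0$. Take $s^+=s(\alpha^*+\kappa\epsilon/2,3\epsilon)$, which lies in $\mathcal U^+$ by (4) and (5). Suppose $s^+\in K_0$.

Fix $\beta_0>0$, independent of $\epsilon$, with $s(0,-\beta_0)\in\mathcal U$. By (iii), $s(-3\epsilon,-\beta_0)\in K_0$. Moving a fraction $O(\epsilon)$ of the way from $s^+$ to this point gives
$$
s'=s\big(\alpha^*+\kappa\epsilon/2+O(\epsilon^2),\,-3\epsilon\big)\in K_0.
$$
By (4), $\Phi(s')=-\kappa\epsilon/2+O(\epsilon^2)$. So $s'\notin G$, and $s'$ is vulnerable by Lemmas 1(a) and 2(a). But (iii) puts $s'$ in $K_w$ for every $w\ne0$. This contradicts (i). ∎

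Put $\sigma(y)=\langle s^*,y\rangle$. We write $\lesssim$ for inequality up to a factor that depends only on the game. Short histories led by $0$ satisfy
$$
\sigma(y)\ge-o(\Delta),\qquad\|y\|\lesssim|\sigma(y)|+|y_0|. \tag{8}
$$

The *state* of a history is the state that the constrained transmitter reaches on it when its message is $0$. Histories with the same length and state give that message the same mode. Their actions therefore satisfy the hypothesis of Lemma 2(c), and this remains true when the same outputs are appended to all of them.

**Lemma 5.** *Suppose two short histories have the same length and state, and their positions satisfy $y_0,y'_0<0$. Then*
$$
\|y-y'\|\lesssim\sigma(y)+\sigma(y')+o(\Delta).
$$

*Proof.* Fix a small $\gamma>0$ and put $b=|\sigma(y)|+|\sigma(y')|+\gamma|y_0|+\gamma\Delta$. Terms of size $o(\Delta)$ are eventually below $b$. Use the weights of Lemma 2(c) for $r=2$.

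Append common outputs to both histories, and call the current positions $\tilde y,\tilde y'$. The quantity
$$
J=\theta_1\langle s^*-\gamma\mathbf 1_0,\tilde y\rangle+\theta_2\sigma(\tilde y')
$$
starts at no more than $b$, and the adversary can always lower it:

- If both actions are regular, their increments coincide, and $J$ changes by $\langle s^*-\theta_1\gamma\mathbf 1_0,\lambda\rangle$. By Lemma 4, some output lowers $J$ by a positive constant depending on $\gamma$.
- Otherwise, by Lemma 2(c), some output lowers $J$ by at least $c_0-3\gamma\ge c_0/2$.

Stop as soon as $\max\{\tilde y_0,\tilde y'_0\}\ge-3$. Up to and including that time both coordinates are negative, so both terms of $J$ are at least $-o(\Delta)$ by Lemma 4. Hence we stop within $O(\Delta)$ steps, and the number of steps of the second kind is $\lesssim b$. Only those steps change $\tilde y-\tilde y'$. At the stopping time, therefore,
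$$
\|(y-y')-(\tilde y-\tilde y')\|\lesssim b,\qquad|\sigma(\tilde y)|+|\sigma(\tilde y')|\lesssim b.
$$

By (8), one of the two positions now has norm $\lesssim b$. Call it $y^{(2)}$, and call the other $y^{(1)}$. Continue with common outputs that lower
$$
\theta_1\sigma(y^{(1)})+\theta_2\langle\bar s,y^{(2)}\rangle
$$
by $c_0$ per step, as Lemma 2(c) permits. This quantity starts at $\lesssim b$. Its second term stays above $-o(\Delta)$, since $\bar s$ lies in every $K_w$. Its first term does so as long as $y^{(1)}_0<0$.

That coordinate must therefore become nonnegative within $\lesssim b$ steps. So $|y_0^{(1)}|\lesssim b$ at the stopping time, and (8) gives $\|y^{(1)}\|\lesssim b$. Thus $\|y-y'\|\lesssim b$. The implied constant does not depend on $\gamma$, and we let $\gamma\to0$. ∎

We next attach a potential to each state, following the idea of [11]. Use the weights of Lemma 2(c) for $r=N$, indexed by $\mathcal W$, and put $Dy=y-\langle\theta,y\rangle\mathbf 1$. Then $D\mathbf 1=0$ and $\langle\theta,Dy\rangle=0$. Fix a small $\nu\in(0,1)$, depending only on the game.

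Let $\mathcal Y_{t,S}$ be the set of positions with $y_0<0$ reached by histories of length $t$ and state $S$. When it is nonempty, define
$$
\varphi_w=\max_{y\in\mathcal Y_{t,S}}\big[\nu(Dy)_w-\sigma(y)\big],\qquad
F_{t,S}(x)=\langle\theta,\varphi\rangle+\nu\min_w\big[\varphi_w-\nu(Dx)_w\big]
$$
for $x\in\mathbb R^{\mathcal W}$. Let $y^w$ attain $\varphi_w$. We say that $(t,S)$ *covers* $x$ if all entries of $\varphi/\nu-x$ differ from one another by less than $1$.

**Lemma 6.** *There are $C_1,c_1>0$, depending only on the game, such that the following hold for $t=O(\Delta)$ and all $x$.*

*(a) $F_{t,S}(x)\le o(\Delta)$. If $F_{t,S}(x)\ge-b$ with $b\ge0$, then $\|y^w-x\|\le C_1(b+|\sigma(x)|)+o(\Delta)$ for all $w$.*

*(b) If $y^w_0<-3$ for all $w$, then some $S'$ satisfies $F_{t+1,S'}(x+u)\ge F_{t,S}(x)$. If also $(t,S)$ does not cover $x$, the increase can be made at least $c_1$.*

*Proof.* (a) Since $\langle\theta,Dy^0\rangle=0$, Lemma 5 and (8) give, for small $\nu$,
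$$
\langle\theta,\varphi\rangle=\sum_w\theta_w\big[\nu(D(y^w-y^0))_w-\sigma(y^w)\big]\le-\tfrac12\sum_w\theta_w\sigma(y^w)+o(\Delta).
$$
A minimum is at most an average, so $F_{t,S}(x)\le(1+\nu)\langle\theta,\varphi\rangle\le o(\Delta)$.

Suppose $F_{t,S}(x)\ge-b$. Then $|\sigma(y^w)|$, and hence $\|y^w-y^0\|$, is $\lesssim b+o(\Delta)$ for every $w$. The minimum in $F_{t,S}(x)$ is at least $-(b+o(\Delta))/\nu$. Thus every entry of $D(x-y^0)$ is $\lesssim b+o(\Delta)$. These entries have $\theta$-average zero, so the same bound holds for their absolute values. A vector is determined linearly by its images under $D$ and $\sigma$, which proves the claim.

(b) Append one output $\xi$ to all $N$ maximizing histories. They reach a common state $S'$, with positions in $\mathcal Y_{t+1,S'}$. If $\lambda^w$ is the increment of $y^w$, the new maxima satisfy
$$
\varphi'_w\ge\varphi_w+\nu(D\lambda^w)_w-\sigma(\lambda^w).
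$$
The potential is nondecreasing in $\varphi$. If some action is not regular, Lemma 2(c) gives an increase of at least $c_0-O(\nu)\ge c_0/2$.

Otherwise all the actions are regular with one mode $g$. Then $D\lambda^w=D\xi$, and
$$
F_{t+1,S'}(x+u)\ge F_{t,S}(x+u-\xi)+(1+\nu)\langle g-s^*,\xi\rangle.
$$
By (5) and $\Phi(g)\ge0$, the output $\xi=u$ gives an increase of at least $\epsilon^2\|g-s^*\|^2\ge0$.

If $x$ is not covered, let $v$ index the largest entry of $\varphi-\nu Dx$. This entry exceeds the smallest by at least $\nu$, so $F_{t,S}(x+\mathbf 1_v)\ge F_{t,S}(x)+\nu^2\theta_v$. The output $\xi=u-\mathbf 1_v$ thus gives an increase of at least $\nu^2\theta_v-2\|g-s^*\|$. The larger of the two increases is bounded below by a positive constant, whatever $g$ is. ∎

*Proof of Lemma 3.* Fix a small $\gamma\le1/(8C_1)$. By Lemma 4, along a subsequence there is a short history led by $0$ whose position $y^\circ$ satisfies $\langle s^*+\gamma\mathbf 1_0,y^\circ\rangle\le-c'\Delta$ for some $c'>0$. Let $t_0$ be its length and $S$ its state. Then $d=-y^\circ_0$ is positive and of order $\Delta$, and $\sigma(y^\circ)\le\gamma d$.

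Put $L=\lceil(2^Nm)^{1/(N-1)}\rceil=o(\Delta)$. For each $h\in\{0,\dots,L-1\}^{\mathcal W}$ with $h_0=0$, consider the line
$$
x_k=y^\circ+h+ku,\qquad0\le k\le T=\lceil2(3\gamma d+\Delta)/c_1\rceil.
$$
At time $t_0+k$, one state covers $x_k$ for at most $2^{N-1}$ choices of $h$. All $m$ states together therefore cover it for at most half of the choices. By averaging, we can fix $h$ so that at least $T/2$ of the points $x_0,\dots,x_{T-1}$ are covered by no state at their respective times.

Since $y^\circ\in\mathcal Y_{t_0,S}$, we have $F_{t_0,S}(x_0)\ge-2\gamma d-o(\Delta)\ge-3\gamma d$. Because $\sigma(u)=0$ and $u_0<0$, every point on the line satisfies
$$
|\sigma(x_k)|\le\gamma d+o(\Delta),\qquad(x_k)_0\le-d.
$$
Whenever the potential at $x_k$ is at least $-3\gamma d$, Lemma 6(a) gives
$$
y^w_0\le-d+4C_1\gamma d+o(\Delta)<-3.
$$
So Lemma 6(b) applies at every step, by induction. After $T=O(\Delta)$ steps, the potential is at least $-3\gamma d+c_1T/2\ge\Delta$. This contradicts Lemma 6(a). ∎

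### C. From the game to the channel

The constant $\delta$ in Lemma 3 is valid for the whole set $G$. We may therefore choose a finite input alphabet after fixing it.

**Theorem 3.** *Let $M^1,M^2\ge2$ and $N=M^1M^2$. There are a DM-MAC with positive transition probabilities and at most $4N+2$ outputs, and constants $\delta>0$ and $E_1>E_0>0$, with the following properties.*

*(a) Some horizon-free scheme has exponent at least $E_1$.*

*(b) For all large $n$, every scheme of length $n$ in which at least one transmitter uses at most $\delta n^{N-1}$ states has $Pe_n\ge e^{-nE_0}/N$.*

*Proof.* Take $\delta$ from Lemma 3. Let $G_\eta\subset G$ be a finite $\eta$-net in the $\ell_1$ norm, where $\eta=\delta/(8\sqrt N)$. Put $\mathcal X^i=G_\eta\times\mathcal W^i$ and $\mathcal Z=\Xi\sqcup\mathcal W$. Choose $\omega\in(0,1)$ with $|\mathcal Z|\le\omega^{-\delta/4}$.

For an input pair with labels $v=(v^1,v^2)$, define the channel as follows.

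- An output $\xi\in\Xi$ has probability $\omega^{4+\lambda}$, where $\lambda$ is the increment (6) for that input pair.
- An output in $\mathcal W\setminus\{v\}$ has probability $\omega^{8/a}$.
- The output $v$ has the remaining probability, which is positive because $\omega|\mathcal Z|<1$.

Extend $\lambda=\log_\omega Q-4$ to all outputs, and now let $y=\sum\lambda$. Then $P_w(z_{1:n})=\omega^{4n+y_w}$.

For (b), take the history from Lemma 3 and extend it to length $n$ with outputs $\xi=0$. This raises no coordinate of $y$, so two likelihoods are at least $\omega^{(4-\delta)n}$. By (1), the claim holds with $E_0=(4-\delta)\log(1/\omega)$.

For (a), associate with each bijective relabeling the closed convex cone
$$
A_\mu=\{y:\langle s,y\rangle\ge0\text{ for every distribution $s$ with }\Phi(\mu s)\ge0\},
$$
and let $A=\bigcup_\mu A_\mu$. Each $A_\mu$ contains the nonnegative orthant. Since $\Phi(\mathbf 1_w)>0$ for $w\ne0$, a point of $A$ has at most one negative coordinate.

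Suppose $y\notin A$, and let $\bar y\in A_\mu$ be a nearest point of $A$. The set $\{s:\Phi(\mu s)\ge0\}$ is compact and convex. Projection onto a cone therefore gives $\bar y-y=\rho s$, where $s$ is a distribution and
$$
\Phi(\mu s)\ge0,\qquad\langle s,\bar y\rangle=0,\qquad0<\rho\le\sqrt N\|\bar y-y\|.
$$

We claim that $\mu s\in G$. This is clear if $\Phi(\mu s)=0$. If $\Phi(\mu s)>0$, moving $s$ slightly toward each $\mathbf 1_w$ shows that $\bar y\ge0$. Then $\bar y$ is the nearest point in every one of the cones. Hence $\Phi(\mu's)\ge0$ for every bijective $\mu'$, and $\mu s\in G'$.

The encoders use the matched action with relabeling $\mu$ and a mode $g\in G_\eta$ within $\eta$ of $\mu s$. By (7), outputs in $\Xi$ give $\langle s,\lambda\rangle\ge-2\eta$. Outputs in $\mathcal W$ give
$$
\langle s,\lambda\rangle\ge(8/a)(1-\max s)-4\ge0.
$$
When $y\in A$, they use any action. This rule is horizon-free, and Fact 1 gives $\operatorname{dist}(y,A)\le\delta n/4+O(\sqrt n)$ on every history of length $n$. Consequently
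$$
Pe_n\le|\mathcal Z|^n\omega^{4n-\delta n/4-O(\sqrt n)}\le\omega^{(4-\delta/2)n-O(\sqrt n)}.
$$
Take $E_1=(4-\delta/2)\log(1/\omega)$. ∎

The bound in (b) extends to private and common randomization, because fixing all random seeds leaves a deterministic scheme with the same number of states. The separation also holds on an open set of channels. Changing each transition probability by a factor in $[e^{-\zeta},e^{\zeta}]$ changes (1) by a factor of at most $e^{\zeta n}$, so a gap remains when $2\zeta<E_1-E_0$.

Theorems 1 and 3 show that the worst-case memory for approaching the optimal exponent is $(M^1M^2-1)\log_2n+O(1)$ bits per transmitter, where the last term depends on the channel and the accuracy. In particular, the posterior of [6] cannot be replaced by any recursively updated collection of $M^1M^2-2$ counters of range $O(n)$. If the two transmitters of Theorem 3 are joined into one, Theorem 2 approaches $E_1$ with a single such counter.

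The example depends on the message sizes and has large input alphabets, and the gap $E_1-E_0$ is not explicit. It concerns fixed message sets and makes no claim about capacity. We do not know whether one fixed MAC requires the full posterior for all message sizes, or whether Theorem 2 extends to a known horizon.

## References

[1] H. Chernoff, "Sequential design of experiments," *Ann. Math. Statist.*, vol. 30, 1959.

[2] M. Naghshvar and T. Javidi, "Active sequential hypothesis testing," *Ann. Statist.*, vol. 41, 2013.

[3] S. Nitinawarat, G. Atia, and V. V. Veeravalli, "Controlled sensing for multihypothesis testing," *IEEE Trans. Automat. Control*, vol. 58, 2013.

[4] E. R. Berlekamp, *Block Coding with Noiseless Feedback*, Ph.D. thesis, MIT, 1964.

[5] Y. Zong, "Fixed-length feedback reliability of finite discrete memoryless channels," arXiv:2612.28071, 2026.

[6] A. Anastasopoulos and S. Pradhan, "Decentralized sequential active hypothesis testing and the MAC feedback capacity," *Proc. IEEE ISIT*, 2020, arXiv:2001.03807.

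[7] D. Vasal, "A dynamic program to achieve capacity of multiple access channel with noiseless feedback," arXiv:2202.02320, 2022.

[8] M. E. Hellman and T. M. Cover, "Learning with finite memory," *Ann. Math. Statist.*, vol. 41, 1970.

[9] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, 1956.

[10] E. Lehrer and E. Solan, "Approachability with bounded memory," *Games Econ. Behav.*, vol. 66, 2009.

[11] Y. Wang, "Tight streaming lower bounds for deterministic approximate counting," arXiv:2406.12149, 2024.

[12] H. Yamamoto and K. Itoh, "Asymptotic performance of a modified Schalkwijk–Barron scheme for channels with noiseless feedback," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[13] G. W. Brier, "Verification of forecasts expressed in terms of probability," *Monthly Weather Review*, vol. 78, 1950.

[14] X. Spinat, "A necessary and sufficient condition for approachability," *Math. Oper. Res.*, vol. 27, 2002.
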